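# Avoiding Redundant Work in a Shared Repository: Trading Backlog for Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ processors, which crash and restart and have no common clock, take tasks from a repository that does not record which tasks are in progress. The known competitive algorithms for this model let on the order of $n^2$ tasks accumulate so that no two processors pick the same one. We ask whether this backlog is necessary. For work-conserving algorithms and tasks of equal cost, the answer changes at speedup exactly $2$. Below $2$, an adversary that chooses identifiers and arrival times can leave any algorithm, even one with private coins, with $n^2/16-2n$ pending tasks while the optimum has none. From speedup $2$ on, the excess over the optimum can be kept to $O(n^{3/2})$ deterministically, and to $O(n)$ in expectation against an oblivious adversary. From speedup $3$ on, it can be kept to $O(n)$ deterministically. A linear excess is unavoidable at every fixed speedup. For arbitrary costs in $[c_{min},c_{max}]$, we give a deterministic algorithm with speedup $144$ whose pending cost exceeds the optimum by $O(n\,c_{max})$.

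## 1 Introduction

**Motivation.** Fernández Anta, Georgiou, Kowalski and Zavou [4] introduced a model of fault-prone parallel computing without a scheduler. A passive *Shared Repository* holds the pending tasks. A processor reads this set, performs one task, and reports it. They asked how much speedup an online algorithm needs to stay within an additive term of the offline optimum.

Their algorithms have to prevent redundant work. Two processors read the repository at slightly different times, and in between the queue may shift by almost $n$ positions. The remedy in [4] is to space the processors at least $n$ positions apart, which makes the additive term quadratic in $n$. For a $1$-competitive algorithm this term is the whole loss: a thousand processors may run a million tasks behind the optimum. We study whether the quadratic term is inherent in the repository, and how much speedup removes it.

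**Contributions.** For tasks of a single cost and speedup $s$, let $\Delta_{det}(n,s)$ be the best additive term of a deterministic $1$-pending-task competitive algorithm. Define $\Delta_{rand}(n,s)$ likewise for algorithms with private coins against an oblivious adversary. As in [4], algorithms are work conserving. Table 1 gives our bounds.

| Speedup | $\Delta_{det}(n,s)$ | $\Delta_{rand}(n,s)$ |
|---|---|---|
| $1\le s<2$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $2\le s<3$ | $\Omega(n)$ and $O(n^{3/2})$ | $\Theta(n)$ |
| $s\ge3$ | $\Theta(n)$ | $\Theta(n)$ |

*Table 1. Results for one task cost and fixed $s$. The $O(n^2)$ upper bound is from [4].*

*Necessary backlog:* In Section 3 we show that for $s<2$ the additive term is at least $n^2/16-2n$, whatever competitive ratio is allowed. The adversary uses one task cost and chooses the identifiers and arrival times. The speedup thresholds of [4] for two costs all lie below $2$, so at those thresholds the quadratic term cannot be avoided. We also prove a linear lower bound for every fixed $s$.

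*Sufficient speedup for equal costs:* We give three algorithms.

- **Spread** (Section 4) is randomized and has expected additive term $10n+1$ for $s\ge2$.
- **Sense** (Section 5) is deterministic and has additive term $16n$ for $s\ge3$.
- **Stamp** (Section 6) is deterministic and has additive term $O(n^{3/2})$ for $s\ge2$. It uses the numerical values of the arrival times.

Thus a subquadratic term is possible exactly when $s\ge2$, with or without randomization. We do not determine the order of $\Delta_{det}$ for $2\le s<3$.

*Arbitrary costs:* In Section 7 we give a deterministic algorithm that is $1$-pending-cost competitive with additive term $60\,n\,c_{max}$ for $s\ge144$. The number of different costs is unrestricted. For fixed $s$ the order of this term is optimal. We have not tried to optimize the constants.

**Related Work.** Algorithm $(n,\beta)$-LIS of [4] has additive term $\beta n^2+3n$, where $\beta\ge c_{max}/c_{min}$. The other algorithms of [4], and the later ones of Zavou and Fernández Anta [13], use the same kind of spacing. We know of no earlier superlinear lower bound or subquadratic upper bound in this model. Georgiou and Kowalski [5] obtain linear bounds for unit tasks when processors work in synchronous rounds. Dynamic task allocation has also been studied with writable shared memory [1], and with a central sender that controls several unreliable channels [6].

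Böhm, Jeż, Sgall and Veselý [3] show that speedup $4$ gives $1$-competitiveness for arbitrary costs on one processor. They also report that the proof of the speedup $7/2$ claimed in [4] for algorithm LAF is incorrect. We know of no other proof that a speedup independent of $c_{max}/c_{min}$ suffices for arbitrary costs with a repository and $n$ processors. Section 7 borrows the critical times of [3], and the idea, used in [3,4], of admitting longer tasks as a processor ages.

Using Ramsey's theorem to make an algorithm depend only on ranks is a classical technique [12]. It has been applied to the switching cost of memoryless worker–task assignments [2,11]. The new part of our quadratic bound is the argument that follows this reduction. Our linear bound crashes the processors assigned to lightly covered tasks, as is usual for Write-All [7]. Sense and Stamp draw on carrier sensing [8] and logical clocks [9], respectively.

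## 2 Model and Definitions

**Computing Setting.** We use the model of [4]. There are $n\ge2$ processors with ids in $[n]=\{1,\dots,n\}$. Each task has a unique identifier, an arrival time, and a cost in $[c_{min},c_{max}]$. A task of cost $c$ takes time $c/s$ in the online algorithm ALG and time $c$ in the offline optimum OPT.

A processor repeatedly *gets* the pending set, performs one of its tasks, and *informs* the repository. Repository operations take no time, except that a get waits while the set is empty. Simultaneous events are ordered as informs, then injections, then gets. Online algorithms are *work conserving*: they neither idle voluntarily nor abandon a task.

**Adversary.** A pattern specifies the injected tasks, the crashes and the restarts, with finitely many events in bounded time. A *life* of a processor runs from a start or restart to the next crash. A crash destroys the unfinished execution and the processor's memory. A restarted processor knows only its id, the algorithm, and the parameters $n,s,c_{min},c_{max}$. In particular, it does not know the current time. A randomized algorithm uses private coins, and the pattern is fixed before they are tossed.

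**Efficiency Measures.** Let $\mathcal T_t$ and $\mathcal C_t$ be the number and the total cost of the tasks pending at time $t$. ALG is *$x$-pending-task competitive with additive term $\Delta$* if
$$\mathcal T_t(\mathrm{ALG})\le x\,\mathcal T_t(\mathrm{OPT})+\Delta$$
for every pattern and time. For randomized algorithms the left side is an expectation. Pending-cost competitiveness is defined with $\mathcal C_t$.

**Ranks and Zones.** Let $P_t$ be the pending set of ALG after the informs and injections at time $t$. We order tasks by arrival time, breaking ties by identifier. The *rank* of a pending task is its position in this order. A task is *removed* when it is first reported. A rank changes only when a task ahead is removed, and then it drops by one.

Except in Section 7 and its appendix, all tasks have the same cost $c$, and the unit of time is $c/s$. An execution then takes time $1$ in ALG and time $s$ in OPT. At most $n$ tasks are removed in any interval $(u,u+1]$. Two executions *overlap* if their starting times differ by less than $1$. Two completed executions of the same task must overlap, and so they belong to different processors.

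Sense and Stamp divide the ranks into *zones*. These are intervals separated by at least $n$ unused ranks. The next two lemmas are proved in Appendix A.

**Lemma 1.** *If two overlapping executions pick their tasks in different zones, then the task picked in the earlier zone is strictly ahead of the other.*

**Lemma 2.** *Let $k\le s$ be a positive integer, $K\ge0$ and $H\ge1$. Suppose that any two completed executions of ALG, starting at times $t\le t'<t+1$, perform different tasks whenever*

1. *neither is among the first $k-1$ executions of its life, and*
2. *$|P_u|\ge H$ for all $u\in[t-K,t']$.*

*Then ALG is $1$-pending-task competitive with additive term $H+(K+k+2)n$.*

For example, let processor $p$ pick rank $pn$ whenever $n^2$ tasks are pending. At most $n-1$ tasks are removed while $p$ works, so Lemma 2 applies with $k=1$ and $K=0$. This recovers the bound $n^2+3n$ of [4].

## 3 Conditions that Force a Backlog

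When $s<2$, a life can be long enough for OPT to finish a task but too short for ALG to finish two. A pattern made of such lives never lets ALG recover from a redundant execution. We show that the adversary can cause one until the backlog is quadratic.

**Theorem 1.** *Let $1\le s<2$ and $\varepsilon>0$. For every work-conserving algorithm, deterministic or with private coins, there are a finite pattern with one task cost and a time $t$ such that $\mathcal T_t(\mathrm{OPT})=0$ and*
$$\Pr\big[\mathcal T_t(\mathrm{ALG})\ge n^2/16-2n\big]\ge1-\varepsilon .$$

Consequently, for every competitive ratio, the additive term is at least $n^2/16-2n$. For pending cost it is at least $c_{max}$ times this amount.

**Proof.** We may assume $n>32$. Put
$$h=\lfloor n/4\rfloor,\qquad M=\lfloor n^2/16-n/4\rfloor,\qquad B=M-h-n\ \ge\ n^2/16-2n .$$
Fix $\lambda\in(s,2)$, and call a life of length $\lambda$ a *shot*. In a shot OPT can complete one task, and ALG completes at most one.

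*Reduction to ranks.* Let task $i\in\mathbb N$ have identifier $i$ and, if it is injected at all, arrival time $(2M+5)i$. Consider a nonempty set $P\subset\mathbb N$ of size at most $M$. For each processor, choose a rank that it picks with the largest probability when its first get after a restart returns $P$. This probability is at least $1/M$. Color $P$ by the vector of these $n$ ranks.

Ramsey's theorem [10] states that every finite coloring of the $m$-subsets of an infinite set is constant on the $m$-subsets of some infinite subset. Apply it for $m=1,\dots,M$ in turn. We obtain an infinite $U\subseteq\mathbb N$ and numbers $r_p(m)$ such that the chosen rank of $p$ on every $m$-subset of $U$ is $r_p(m)$. The adversary injects only tasks of $U$.

*Forcing a collision.* We construct an integer $m\in[M-h,M]$ and a schedule of at most $n$ shots, lasting less than $4$ units, with the following property. From any pending set $P\subset U$ of size $m$, two of the shots pick the same task with probability at least $\pi=M^{-n}$.

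If $r_p(m)=r_q(m)$ for some $p\ne q$ and some $m\in[M-h,M]$, start $p$ and $q$ together. Otherwise, for each such $m$ the $n$ ranks are distinct. Call $(p,m)$ *central* if at least $h+1$ of these ranks are smaller than $r_p(m)$ and at least $h+1$ are larger. Define
$$z(p,m)=\big(r_p(m)-1,\ m-r_p(m)\big).$$
The two coordinates count the tasks ahead of and behind the chosen one. Different pairs give different points. The following lemma is proved in Appendix B.

**Lemma 3.** *There are central pairs $(p,m)$ and $(q,m')$ with $p\ne q$ and $z(q,m')\le z(p,m)$ in both coordinates.*

Write $z(p,m)-z(q,m')=(i,j)$, so that $1\le i+j=m-m'\le h$. Since $(p,m)$ is central, we can choose $i$ processors whose rank at size $m$ is below $r_p(m)$, and $j$ whose rank is above it, all different from $q$. Start these helpers at time $0$, processor $p$ at time $1/2$, and processor $q$ at time $5/4$.

With probability at least $\pi$, all of them pick their chosen ranks. Then at time $1$ the helpers remove $i$ tasks ahead of the task of $p$ and $j$ tasks behind it. At time $5/4$ that task is still pending, with rank $r_q(m')$ in a set of size $m'$. So $q$ picks it too.

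*Accumulating the losses.* For $0\le g<B$, a *phase with guess $g$* proceeds as follows. With all processors down, inject the next $m-g$ tasks of $U$ at their arrival times. Run the schedule above, followed by further shots one at a time, for a total of $m-g>n$ shots. The shots take less than $2M+5$ units, so they end before the next task of $U$ is due.

OPT has no pending task after any phase. ALG removes at most as many tasks in a phase as were injected, so its backlog at the ends of phases never decreases. If the backlog before the phase is exactly $g$, the schedule starts from a set of size $m$. The backlog then increases with probability at least $\pi$.

Run $N$ phases with guess $0$, then $N$ with guess $1$, and so on up to $B-1$. The final backlog is at least $B$ with probability at least $1-B(1-\pi)^N$. For large $N$ this exceeds $1-\varepsilon$. ∎

No fixed speedup makes the backlog sublinear. The proof is in Appendix B.

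**Theorem 2.** *For fixed $s,x\ge1$, every work-conserving $x$-pending-task competitive algorithm, deterministic or randomized, has additive term $\Omega(n)$, even for one task cost.*

## 4 Algorithm Spread

At speedup $2$, ALG can afford to waste half of its executions. Random choices waste fewer than that.

> **Algorithm Spread (for every processor)**
>
> Get the pending set $P$. Perform a uniformly random task among the first $\min\{|P|,8n\}$. Inform the repository and repeat.

**Theorem 3.** *For one task cost and $s\ge2$, every fixed pattern, time $t$ and integer $x\ge0$ satisfy*
$$\Pr\big[\mathcal T_t(\mathrm{Spread})\ge\mathcal T_t(\mathrm{OPT})+10n+x\big]\le8^{-x}.$$
*In particular, $\Delta_{rand}(n,s)\le10n+1$.*

**Proof.** Order executions by starting time, breaking ties by processor id. Call an execution *bad* if at least $8n$ tasks are pending at its start and it picks the task of an earlier execution that is still in progress. Given the past, this has probability at most $1/8$.

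Let $N(u)$ be the sum over all lives of $\lfloor L/2\rfloor$, where $L$ is the length of the part of the life in $[u,t]$. For $1\le j\le N(0)$, let $u_j$ be the largest time with $N(u_j)\ge j$. These times depend only on the pattern.

Consider the first $2j$ executions that start and complete in $[u_j,t]$, or all of them if there are fewer. Let $X_j$ count the bad ones. Whether an execution is on this list is determined before its task is picked, so
$$\Pr[X_j\ge j+x]\le4^j\,8^{-j-x}=2^{-j}8^{-x}.$$
With probability at least $1-8^{-x}$, therefore, $X_j<j+x$ for every $j$. Assume this holds.

If $|P_t|<8n$ we are done. Otherwise let $t_0$ be the least time such that $|P_u|\ge8n$ throughout $[t_0,t]$, and put $j=N(t_0)$. OPT completes at most $j+n$ tasks in $[t_0,t]$. If $j=0$, the excess of Spread over OPT is below $9n$.

If $j\ge1$, then $u_j\ge t_0$, and Spread starts and completes at least $2j-n$ executions in $[u_j,t]$. More than $j-n-x$ of them are not bad, and these perform distinct tasks. Fewer than $8n$ tasks were pending just before $t_0$. The excess at time $t$ is thus below
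$$8n+(j+n)-(j-n-x)=10n+x .$$
Summing the tail bound over $x\ge1$ gives the expectation. ∎

## 5 Algorithm Sense

Call the first $n$ tasks of a pending set its *front*. Suppose a processor finds the front unchanged since its previous get. Then every processor that started in between saw the same front, and it is safe to take rank $p$. If only such processors use the front, its changes come in short, well-separated bursts. During a burst the other processors can agree on the state of the queue before it or after it.

In this section and the next, a get that returns fewer than $H$ tasks is followed by an arbitrary pick, and the processor forgets all sets seen so far, including this one. Otherwise $P$ denotes the current set, and $P'$ and $P''$ the two preceding ones, if remembered. Since $H>n$, at time $t$ these are $P_t$, $P_{t-1}$ and $P_{t-2}$.

> **Algorithm Sense (for processor $p$), with $H=7n$**
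>
> Pick a task by the first rule that applies.
>
> 1. If $P'$ exists and has the same front as $P$, take rank $p$.
> 2. If $P''$ exists and its front differs from that of $P'$, take rank $2n+p$.
> 3. If $P''$ exists, let $d=|\mathrm{front}(P')\setminus P|$. Take the rank $r\in[4n+1,5n]$ with $r+d\equiv p\pmod n$.
> 4. Take rank $6n+1$.

**Theorem 4.** *For one task cost and $s\ge3$, we have $\mathcal T_t(\mathrm{Sense})\le\mathcal T_t(\mathrm{OPT})+16n$ for every pattern and time.*

**Proof.** We apply Lemma 2 with $k=3$ and $K=4$. Let processors $p\ne q$ start executions at $t\le t'$ as in that lemma, and suppose they pick the same task $\tau$. Both remember two earlier sets, so neither uses Rule 4. Each rule has its own zone, so by Lemma 1 they use the same rule.

Every task removed in $[t-3,t']$ was picked by one of the four rules. A task picked by Rule 2, 3 or 4 cannot reach the front during that execution. Hence, in this interval, the front changes exactly when a Rule 1 execution removes a task. Call these times *signals*.

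If $u'$ is a signal, the processor that started at $u'-1$ saw no change of the front in $(u'-2,u'-1]$. So two signals are either less than $1$ apart or at least $2$ apart. They therefore form *bursts*. A burst with first signal $b$ and last signal $e$ has $e<b+1$, and the next burst begins no earlier than $e+2$.

Consider a pick at a time $v\in[t-1,t']$.

- If it uses Rule 3, there is a signal in $(v-1,v]$ and none in $(v-2,v-1]$. So $v\in[b,b+1)$ for some burst. The front is constant on $[b-1,b)$, so $d$ is the number of Rule 1 removals in $[b,v]$.
- If it uses Rule 2, there are signals in both intervals, and they belong to one burst. So $v\in[b+1,e+1)$.

Thus the Rule 3 executions associated with a burst complete in $[b+1,b+2)$, and its Rule 2 executions complete in $[b+2,e+2)$. All of them end before the next burst. There are three cases.

*Both use Rule 1.* Processor $q$ saw no change of the front in $(t'-1,t']$. Hence $\tau$ has the same rank at $t$ and $t'$.

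*Both use Rule 2.* Then $t,t'\in[b+1,e+1)$ for one burst. In this interval only executions of Rules 3 and 4 remove tasks. By Lemma 1, those removed in $(t,t']$ are behind $\tau$. Again the rank of $\tau$ is unchanged.

*Both use Rule 3.* Then $t,t'\in[b,b+1)$ for one burst. In this interval only executions of Rules 1 and 4 remove tasks. In $(t,t']$, a removal of the first kind lowers the rank of $\tau$ by one and raises $d$ by one. A removal of the second kind changes neither. Hence $r+d$ is the same for both processors.

Each case gives $p\equiv q\pmod n$, a contradiction. ∎

## 6 Algorithm Stamp

Sense may waste two executions in every life. To reach speedup $2$ we waste only the first. The tool is a counter that drops by one with each removal. If all removals between two picks are behind a task, its rank is unchanged. If all are ahead of it, its rank minus the counter is unchanged. We arrange the zones so that a processor knows which case holds, unless it has seen fewer than about $\sqrt n$ removals. In that event a spacing of about $\sqrt n$ is enough.

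Put
$$w=\lceil\sqrt n\,\rceil,\qquad R=12(3w+51)n,\qquad H=R+n .$$
Injections make the size of the queue unsuitable as a counter, so we leave out the most recent tasks. For $|P|\ge H$, let $a(P)$ be the integer part of the latest arrival time in $P$. Let $o(P)$ be the number of tasks of $P$ that arrived strictly before time $a(P)$. Define a flag $f$ and a counter $\mu$ by
$$(f(P),\mu(P))=\begin{cases}(0,\ o(P))&\text{if }o(P)\ge R,\\ (1,\ |P|)&\text{otherwise.}\end{cases}$$
The *stamp* and the *color* of $P$ are
$$\varphi(P)=\big(a,\ f,\ -\lfloor\mu/n\rfloor\big),\qquad \chi(P)=\big(a\bmod3,\ f,\ \lfloor\mu/n\rfloor\bmod2\big).$$
We identify the colors with $1,\dots,12$.

The first $R$ ranks form twelve *regions*, one per color, in increasing order. Each region contains, in this order, the zones
$$F_0,\dots,F_{w-1},\quad S,\quad J,\quad X_1,\dots,X_{12},\quad Y_1,\dots,Y_{12}.$$
Zone $S$ has $wn$ ranks, every other zone has $n$ ranks, and each zone is followed by $n$ unused ranks.

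> **Algorithm Stamp (for processor $p$)**
>
> Pick a task in region $\chi(P)$ by the first rule that applies. Congruences are modulo $n$.
>
> 1. If $P'$ does not exist, take the first rank of $J$.
> 2. If $\varphi(P')\ne\varphi(P)$, use zone $X_{\chi(P')}$ if $a(P)-a(P')\le2$, and zone $Y_{\chi(P')}$ otherwise. In that zone take the rank $r$ with $r-\mu(P)\equiv p$ if $\chi(P')\le\chi(P)$, and with $r\equiv p$ otherwise.
> 3. If $\mu(P')-\mu(P)<w$, take the $(pw)$-th rank of $S$.
> 4. Take the rank $r\equiv p$ in $F_j$, where $j=\lfloor(\mu(P)\bmod n)/w\rfloor$.

**Theorem 5.** *For one task cost and $s\ge2$, every pattern and time satisfy*
$$\mathcal T_t(\mathrm{Stamp})\le\mathcal T_t(\mathrm{OPT})+\big(36\lceil\sqrt n\,\rceil+619\big)n .$$

**Proof.** We apply Lemma 2 with $k=K=2$. Let $p\ne q$ start executions at $t\le t'$ as in that lemma. Write $a(u)$ for $a(P_u)$, and likewise for the other functions. The next lemma is proved in Appendix C.

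**Lemma 4.** *The following hold for $t-1\le u\le v\le t'$.*

*(a) $a(u)$ is the integer part of the time of the last injection up to $u$.*

*(b) $\varphi(u)\le\varphi(v)$ lexicographically. If $a$ and $f$ agree at $u$ and $v$, then $\mu(u)-\mu(v)$ is the number of removals in $(u,v]$.*

*(c) If $v\le u+1$, $\chi(u)=\chi(v)$ and $a(v)-a(u)\le2$, then $\varphi$ is constant on $[u,v]$.*

Suppose that $p$ and $q$ pick the same task $\tau$. By Lemma 1 they use the same zone of the same region. This zone is not $J$, since both remember a previous set. Let $D$ be the set of tasks removed in $(t,t']$. The executions that removed them started in $I=(t-1,t'-1]$. They overlap the execution of $p$, so Lemma 1 locates their tasks relative to $\tau$.

*Zone $S$.* By Lemma 4(b), $|D|\le\mu(t'-1)-\mu(t')<w$. So the rank of $\tau$ changes by less than $w$, whereas the ranks used by $p$ and $q$ differ by at least $w$.

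*Zone $F_j$.* The stamp is constant on $[t-1,t]$ and on $[t'-1,t']$, hence on $[t-1,t']$. Every pick at a time $u\in I$ is therefore in the same region. Moreover,
$$\mu(u)\ge\mu(t'-1)\ge\mu(t')+w,\qquad \lfloor\mu(u)/n\rfloor=\lfloor\mu(t')/n\rfloor .$$
If such a pick is in a zone $F_i$, then $i>j$. Zones of the other kinds also follow $F_j$. So all of $D$ is behind $\tau$, the rank of $\tau$ is unchanged, and $p=q$.

*Zone $X_\gamma$.* Here $\chi(t-1)=\chi(t'-1)=\gamma$ and $\chi(t)=\chi(t')$. The value of $a$ grows by at most $2$ on $[t-1,t]$, which contains $[t-1,t'-1]$. It also grows by at most $2$ on $[t'-1,t']$, which contains $[t,t']$. By Lemma 4(c), the stamp is constant on $[t-1,t'-1]$ and on $[t,t']$. Hence all of $D$ was picked in region $\gamma$, and $\mu(t)-\mu(t')=|D|$.

Since $\varphi(t-1)\ne\varphi(t)$, Lemma 4(c) also gives $\gamma\ne\chi(t)$. If $\gamma<\chi(t)$, all of $D$ is ahead of $\tau$, and $r-\mu$ is unchanged. If $\gamma>\chi(t)$, all of $D$ is behind $\tau$, and $r$ is unchanged. Either way $p=q$.

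*Zone $Y_\gamma$.* A pick in a $Y$ zone at time $v$ requires an injection in $(v-1,v]$. For $v\in\{t,t'\}$ we also have $a(v-1)\le v-3$. By Lemma 4(a), there is then no injection in $[v-2,v-1]$. So there is none in $[t-2,t'-1]$.

This has two consequences: $a(t-1)=a(t'-1)$, and no pick in $I$ uses a $Y$ zone. Also $\lfloor t-1\rfloor\le a(t)\le a(t')\le\lfloor t+1\rfloor$. Lemma 4(c) again shows that the stamp is constant on $[t-1,t'-1]$ and on $[t,t']$.

Thus all of $D$ was picked in region $\gamma$, outside its $Y$ zones, and $\mu(t)-\mu(t')=|D|$. If $\gamma\le\chi(t)$, all of $D$ is ahead of $\tau$, because the $Y$ zones come last in their region. Otherwise all of $D$ is behind $\tau$. As before, $p=q$.

Every case is contradictory, so Lemma 2 gives the additive term $H+6n$. ∎

## 7 Algorithm Sessions

We now allow arbitrary costs and return to the original unit of time. Executions no longer finish in the order in which they start, so we use a slower form of sensing.

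Let $k=\lfloor\log_2(c_{max}/c_{min})\rfloor+1$ and $c_i=2^{i-k}c_{max}$. For $1\le i\le k$, *class $i$* consists of the tasks with cost in $(c_i/2,c_i]$. Ranks and fronts are now taken within a class. A class is *long* if it has at least $28n$ pending tasks. The *filler* of a nonempty class is its task of rank $3n+1$, or its last task if it has fewer than that.

The *age* of a processor is the time it has spent executing tasks in its current life. It can compute this from their costs. Put $\sigma=12/s$.

> **Algorithm Sessions (for processor $p$)**
>
> When no session is in progress, get the pending set.
>
> - If no class is long, perform the filler of any nonempty class.
> - Otherwise start a session in the largest long class $i$ with $\sigma c_i\le$ age. If there is none, use the smallest long class.
>
> **Session in class $i$.** Store the front as $F$, set $y=0$, and perform the filler. At each later get:
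>
> - If the front equals $F$, add the duration of the last execution to $y$. If $y\ge4c_i/s$, *claim*. Otherwise perform the filler.
> - If the front differs from $F$ and $y\ge2c_i/s$, *claim*.
> - Otherwise store the new front as $F$, set $y=0$, and perform the filler.
>
> To *claim* is to perform the $p$-th task of $F$. The session ends when this execution does.

The next lemma shows that a session acts as a single execution that is never redundant. It and the theorem are proved in Appendix D.

**Lemma 5.** *Every task prescribed by a session is pending when it is picked. A session in class $i$ lasts less than $\sigma c_i$. If it is not interrupted by a crash, it ends by removing a class-$i$ task that no other completed claim performs.*

**Theorem 6.** *For $s\ge144$ and arbitrary costs in $[c_{min},c_{max}]$, every pattern and time satisfy*
$$\mathcal C_t(\mathrm{Sessions})\le\mathcal C_t(\mathrm{OPT})+60\,n\,c_{max}.$$

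Theorem 2, applied to tasks of cost $c_{max}$, shows that this additive term has the optimal order for fixed $s$.

## 8 Conclusions

For work-conserving algorithms and equal costs, the Shared Repository forces a quadratic backlog exactly when the speedup is below $2$. A constant speedup makes the backlog linear, even for deterministic algorithms and arbitrary costs.

Three questions remain. The first is the order of $\Delta_{det}(n,s)$ for $2\le s<3$. The second concerns Theorem 1, whose Ramsey step uses extremely sparse identifiers and arrival times. The step is unnecessary for algorithms that choose by rank and queue size alone, but we do not know whether the bound holds for all algorithms when identifiers are consecutive. The third is the least speedup that gives a linear additive term for arbitrary costs.

## APPENDIX

### A Proofs for Section 2

**Proof of Lemma 1.** Let $\tau$ be picked at time $t$ with rank $r$, and $\tau'$ at time $t'\in[t,t+1)$ with rank $r'$. The number of tasks in $P_{t'}$ that equal or precede $\tau$ lies in $[r-n,r]$. If $r'$ is in a later zone, then $r'>r$, so $\tau'$ is behind $\tau$. If it is in an earlier zone, then $r'<r-n$, so $\tau'$ is ahead of $\tau$. ∎

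**Proof of Lemma 2.** Fix a time $z$. We may assume $|P_z|\ge H$. Let $t_0$ be the least time such that $|P_u|\ge H$ throughout $[t_0,z]$. Fewer than $H$ tasks are pending just before $t_0$. It therefore suffices to show that, in $[t_0,z]$, OPT completes at most $(K+k+2)n$ more tasks than ALG removes.

Cut all lives off at $z$, and put $t_1=t_0+K$. Call a completed execution *good* if it starts no earlier than $t_1$ and is not among the first $k-1$ of its life. By hypothesis, good executions perform distinct tasks.

Take a life of length $L$ that begins no earlier than $t_1$. OPT completes at most $\lfloor L/k\rfloor$ tasks in it. ALG has $\max\{0,\lfloor L\rfloor-k+1\}\ge\lfloor L/k\rfloor$ good executions in it.

Now consider the lives of one processor that begin before $t_1$. If one of them continues past $t_1$, let $e$ be its end. Otherwise let $e=t_1$. In these lives OPT completes at most $e-t_0+1$ tasks from time $t_0$ on, while ALG has at least $e-t_1-k-1$ good executions. The difference is at most $K+k+2$. Summing over the processors proves the lemma. ∎

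### B Proofs for Section 3

**Proof of Lemma 3.** The central pairs give
$$(h+1)(n-2h-2)\ \ge\ \frac n4\Big(\frac n2-2\Big)\ \ge\ 2M$$
distinct points of $\{0,\dots,M-1\}^2$. Join two points if they are comparable in the coordinatewise order. Suppose the lemma is false. Then all points of a connected component belong to one processor. They therefore have different values of $m$, and so different coordinate sums.

Say that $u$ is *left of* $v$ if $u_1<v_1$ and $u_2>v_2$. This relation is transitive, and of any two incomparable points one is left of the other. If $u$ and $u'$ are comparable and $v$ is incomparable with both, transitivity forces $u$ and $u'$ to lie on the same side of $v$. Hence, of any two components, one lies entirely left of the other.

It follows that the intervals spanned by the first coordinates of the components are disjoint, and so are those spanned by the second coordinates. A component whose two intervals contain $\alpha$ and $\beta$ integers has at most $\alpha+\beta-1$ coordinate sums, and hence at most that many points. Summing over the components gives fewer than $2M$ points, a contradiction. ∎

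**Proof of Theorem 2.** Let $k=\lfloor s\rfloor$, $\lambda\in(s,k+1)$ and $n\ge2^{k+2}$. Draw a pattern at random, independently of the algorithm's coins. At time $0$, inject $u_0=\lfloor n/2^{k+1}\rfloor$ tasks and start all processors. At each time $j-1/2$, for $j=1,\dots,k$, crash each live processor independently with probability $1/2$. Crash the rest at time $\lambda$.

The number of processors that survive until $\lambda$ is binomial with mean at least $2u_0$, and each of them can complete a task for OPT. By the Chernoff bound, $\mathbb E\,\mathcal T_\lambda(\mathrm{OPT})=o(1)$.

Let $u_j$ be the number of tasks pending in ALG at time $j$. A task picked by $\ell$ processors at time $j-1$ is still pending at time $j$ with probability $2^{-\ell}$. These loads $\ell$ sum to at most $n$. By convexity, the conditional expectation of $u_j$ is at least $g(u_{j-1})$, where $g(u)=u\,2^{-n/u}$ and $g(0)=0$.

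The function $g$ is increasing and convex, so $\mathbb E u_j\ge g(\mathbb E u_{j-1})$. Thus $\mathbb E u_j\ge\alpha_jn$, where $\alpha_0=2^{-k-2}$ and $\alpha_{j+1}=\alpha_j2^{-1/\alpha_j}$. ALG completes nothing after time $k$. Averaging the competitiveness inequality over the patterns gives $\Delta\ge\alpha_kn-o(1)$. ∎

### C Proofs for Section 6

**Proof of Lemma 4.** Let $t_0\le t-2$ be the least time such that at least $H$ tasks are pending throughout $[t_0,t']$. An injection occurs at $t_0$, and every pick in this interval has rank at most $R<H$.

(a) Consider the last task in the order among those injected by time $u$. It arrived no earlier than $t_0$, and its rank has been at least $H$ ever since. So it has not been picked, and it is still pending.

(b) By (a), $a$ is nondecreasing. While $a$ is constant, injections do not increase $o$, so $f$ is nondecreasing. Suppose that both are constant on $[u,v]$.

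If $f=0$, the first $R$ tasks are always counted by $o$. Every removal therefore lowers $\mu=o$ by one, and injections do not affect it.

If $f=1$, there is no injection at any time $x\in(u,v]$. Indeed, at least $H-n=R$ tasks of $P_{x-1}$ are still pending at $x$, and they arrived before $\lfloor x\rfloor$. An injection at $x$ would thus give $f(x)=0$. So $\mu=|P|$ changes only through removals.

This proves the formula for $\mu$, and the monotonicity of $\varphi$ follows.

(c) Equality of colors and $0\le a(v)-a(u)\le2$ give $a(u)=a(v)$ and $f(u)=f(v)$. By (b), $0\le\mu(u)-\mu(v)\le n$. The two values of $\lfloor\mu/n\rfloor$ differ by at most one and have the same parity, so they are equal. Hence $\varphi(u)=\varphi(v)$, and monotonicity finishes the proof. ∎

### D Proofs for Section 7

**Proof of Lemma 5.** Fix class $i$ and measure time in units of $c_i/s$. Its executions last more than $1/2$ and at most $1$. So at most $2n$ of its tasks are removed in any interval of length $1$.

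An *era* is a maximal interval in which the class has more than $3n$ pending tasks. A session starts with at least $28n$ tasks, so its era continues for more than $12$ further units. We show that the session ends within that time. By induction over the eras, we may assume that no session of the class is in progress when the current era begins, at time $e$. Executions left over from before the era end before $e+1$.

A filler picked during the era has rank $3n+1$ and cannot reach the front while it is being executed. So only claims and leftover executions change the front.

Divide the era into maximal *stretches* $[\alpha,\beta)$ of constant front. Call a stretch *settled* if $\beta>\alpha+2$. We give the last stretch of the era the endpoint $\beta=\infty$, which is harmless because we follow a session only within its era. A claim requires $y\ge2$, so claims are made only on fronts of settled stretches.

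Let $[\alpha,\beta)$ be settled, with front $F$ and $\beta<\infty$. It has three properties.

1. *Claims on $F$ take place within $[\alpha+2,\beta+2)$.* A claim requires $y\ge2$. It starts at a get in the stretch or at the first get after it, and it lasts at most $1$.
2. *We have $\beta>\alpha+4$.* By property 1, claims on earlier fronts are over before $\alpha+2$, and so are leftover executions. The change at $\beta$ is therefore caused by a claim on $F$. This claim started within the stretch, so it required $y\ge4$.
3. *The next settled stretch begins before $\beta+2$.* Every change of the front from $\beta$ up to the beginning of that stretch is caused by a claim on $F$.

By the same argument, the first settled stretch begins before $e+1$.

By property 1, claims on different fronts take place in disjoint time intervals. Different processors claim different tasks of one front. Once $p$ has completed a claim on $F$, the front is no longer $F$, so its later sessions cannot store $F$. Hence every claimed task is pending when picked, and a completed claim is the only one to remove its task.

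It remains to bound the length of a session. Suppose it stores a front at time $x'$, and that stretch lasts beyond $x'+3$. The session has a get in $[x'+2,x'+3)$, after which $y\ge2$. It then claims no later than its first get at or after $x'+4$, and it ends before $x'+6$.

Now let a session start at time $x$. If its stretch lasts beyond $x+3$, we are done. Otherwise the next settled stretch begins at some $\alpha'<x+5$. Unless it has claimed by then, the session stores this front at a time $x'<\alpha'+1$. By property 2, the stretch lasts beyond $x'+3$. The session therefore ends before $x+12$. In the original units its length is less than $\sigma c_i$. ∎

**Proof of Theorem 6.** Here $\sigma\le1/12$. By Lemma 5, a completed session in class $i$ removes a task of cost greater than $c_i/2$, which is at least six times the session's duration.

Fix a time $t$ and put $t_0=t$. For $i=1,\dots,k$, let $t_i$ be the least time in $[0,t_{i-1}]$ such that class $i$ is long throughout $[t_i,t_{i-1})$. Class $i$ is not long just before $t_i$. Say that the removal of a class-$i$ task, by either algorithm, *counts* if it occurs in $[t_i,t]$. Let $W(\cdot)$ be the total cost of the removals that count.

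Both algorithms receive the same injections, and $\sum_ic_i<2c_{max}$. Hence
$$\mathcal C_t(\mathrm{Sessions})-\mathcal C_t(\mathrm{OPT})\le56\,n\,c_{max}+W(\mathrm{OPT})-W(\mathrm{Sessions}).\tag{1}$$

We use the following observation. At a time $u\in[t_j,t)$, some class $\ell\le j$ is long and has $t_\ell\le u$. A session started at $u$ with age at least $\sigma c_j$ therefore has class at least $\ell$. Its claim counts if it completes by time $t$.

Cut the lives off at $t$, and consider a life $[x,e]$ of length $L$. Let $j$ be the largest class with $c_j/2<L$. In this life OPT can complete only tasks of classes at most $j$. If there is no such class, or if $e<t_j$, the life contributes nothing to $W(\mathrm{OPT})$. Three cases remain.

*Case 1: $x\ge t_j$.* The life is a sequence of sessions, and age equals elapsed time. A session started at age $y$ lasts at most $\max\{y,\sigma c_j\}$, and $\sigma c_j<L/6$. So the sessions started before age $\sigma c_j$ end by age $L/3$, and a session still unfinished at $e$ started after age $L/2$.

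The completed sessions that count thus have total duration at least $L/6$. They remove cost at least $L$, while OPT completes cost at most $L$.

*Case 2: $x<t_j\le e$ and $j<k$.* Then $L\le c_{j+1}/2=c_j$. Each processor has at most one such life for each $j$. Together these lives contribute at most $n\sum_{j<k}c_j\le n\,c_{max}$ to $W(\mathrm{OPT})$.

*Case 3: $x<t_k\le e$ and $j=k$.* Each processor has at most one such life. Put $L'=e-t_k$. The life contributes at most $L'+c_{max}$ to $W(\mathrm{OPT})$.

Every session, and every filler outside a session, lasts at most $\sigma c_{max}$. From time $t_k+\sigma c_{max}$ on, the age is at least $\sigma c_k$. So completed sessions that count cover $[t_k+2\sigma c_{max},\,e-\sigma c_{max}]$, and they remove cost at least $L'-c_{max}/4$. The loss in this life is at most $5c_{max}/4$.

Altogether $W(\mathrm{OPT})-W(\mathrm{Sessions})\le\frac94\,n\,c_{max}$, and the theorem follows from (1). ∎
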